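# The exact price of reliability in distributed energy management of multi-microgrid systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-microgrid system must waste energy to smooth the power it exchanges with the main grid, and the amount depends on what each microgrid knows about the others. This study determines the globally optimal mean-variance performance of $N$ heterogeneous microgrids when each communicates with fewer than $k$ others. Existing guarantees for this mean-variance team stochastic game are local and assume that every microgrid observes the whole system. We prove that the least loss per microgrid, over all communication graphs and all policies, is asymptotic to $\Lambda_d\bar\sigma/\sqrt{k\log k}$. Here $\bar\sigma$ is the average standard deviation of the forecast errors, and $\Lambda_d$ solves an extremal problem for polynomials of degree $d$. The degree is a step function of $\log N/\log k$, with steps at $N=k^{3/2},k^{5/4},k^{7/6},\dots$, and the formula holds away from these steps. An explicit policy approaches the limit while sending three numbers per link and time step. Clustered and lattice networks are worse by a factor of order at least $\sqrt{\log k}$, whatever policy they use. The rate also extends to a general class of games with independent dynamics.

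## 1 Introduction

A multi-microgrid system (MMS) pools renewable generators, demand loads and energy storage systems (ESSs) behind one connection to the main grid. Its operator wants the exchange power at this connection to be high on average and steady over time. These goals conflict, because every charge, discharge or curtailment wastes energy. Coordination reduces the waste, since a surplus in one microgrid needs no treatment when another has a deficit.

Hu and Xia (2025a) model this trade-off as a mean-variance team stochastic game (MV-TSG). They are motivated by the distributed scheme, in which microgrids talk to their neighbors and there is no central controller. They show that independent policy gradient ascent approaches first-order stationarity. However, their policies read the full system state, whose range grows exponentially with the number of microgrids, and stationarity gives no bound on the distance to the optimum. It has therefore remained open how well a distributed scheme can perform, which network it should use, and what each microgrid should do.

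In this work, we answer these questions for large systems. Let $L^*(N,k)$ be the least loss per microgrid when every neighborhood has at most $k$ members. The loss is measured against an ideal system with no waste and no fluctuation. Suppose that $k\to\infty$ and $\log N/\log k\to1+\gamma$, where $0<\gamma\le\infty$ and $1/(2\gamma)$ is not a positive integer. We prove that

$$
L^*(N,k)=(1+o(1))\frac{\Lambda_d\,\bar\sigma}{\sqrt{k\log k}},\qquad d=1+\Big\lfloor\frac1{2\gamma}\Big\rfloor. \tag{1}
$$

For storage efficiency $\nu$, the constant is the following maximum over real polynomials:

$$
\Lambda_d=\max\Big\{\frac{|Q'(0)|}{Q(0)}:\ \deg Q\le d,\quad \nu^2\le Q\le1\text{ on }[-1,1]\Big\}. \tag{2}
$$

The contributions are as follows.

- We prove the lower bound in (1) for every graph and every history-dependent policy (Theorem 1). It holds even with unlimited messages and with all data shared after one step.
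- We construct a network and a policy that attain it (Algorithm 1 and Theorem 2). The ESSs respond to rare deviations in overlapping random neighborhoods. The remaining variance is of lower order, so (1) does not depend on the weight given to variance.
- We show that clusters and lattices cannot beat $k^{-1/2}$, and that centralized control loses $\Theta(N^{-1/2})$ (Theorem 3). Hence (1) is also the exact gap between distributed and centralized control.
- We extend the rate to discrete storage levels (Corollary 1) and to agents with general independent Markov dynamics (Theorem 4).

Section 2 discusses related work, and Section 3 gives the model. Sections 4 and 5 present the lower bound and the policy. Section 6 contains examples and extensions, and Section 7 concludes. All proofs are in the Appendix.

## 2 Literature review

We first discuss fluctuation reduction and mean-variance optimization, and then control with limited communication.

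### 2.1 Power fluctuations and mean-variance optimization

Variance-penalized Markov decision processes (MDPs) were studied by Filar et al. (1989), and Yang et al. (2020) use the long-run variance to schedule microgrid storage. Xia and Ma (2023) give a global algorithm for a single MDP. For an MMS, it would operate on the exponentially large joint state space. For MV-TSGs, the known guarantees are first-order stationarity (Hu and Xia, 2025a) and convergence to a local Nash equilibrium (Hu and Xia, 2025b).

Kanoria et al. (2011) derive performance limits for networked storage. Their storage is lossless, and their network restricts transmission rather than information. Lin and Bitar (2016) study energy resources controlled without communication and raise the problem of designing a communication topology under a link budget. We solve an asymptotic version of that problem for the MMS model.

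### 2.2 Multi-agent control with limited communication

In networked reinforcement learning, additive local rewards can make the influence of distant agents decay exponentially (Qu et al., 2020). Stationary points of localized policies may nevertheless be suboptimal (Zhang et al., 2026). Anand et al. (2025) obtain a gap of $\tilde O(k^{-1/2})$ by sampling $k$ agents in a discounted mean-field model. Jackson and Lacker (2023) compare full information with purely local information for convex costs. Zhang et al. (2025) obtain a gap of $O(N^{-1/2})$ for centrally controlled, heterogeneous, weakly coupled MDPs. None of these results determines the cost of reducing the variance of a total output on a given communication budget.

Several of our tools come from elsewhere. Dual bounds for information-constrained control appear in Brown et al. (2010), and price bands for lossy storage in Cruise et al. (2019). We clip a virtual storage level as Kanoria et al. (2011) do. The logarithmic advantage of rare events is familiar from the level-one inequality (Talagrand, 1996). Duality between polynomial approximation and moment matching is used in functional estimation (Cai and Low, 2011; Wu and Yang, 2016). Random neighborhoods play the role that random designs play for incomplete U-statistics (Blom, 1976).

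## 3 Problem description and modeling

This section recalls the physical model of Hu and Xia (2025a) and then makes its communication constraint explicit.

### 3.1 Multi-microgrid system

Microgrid $i\in\{1,\dots,N\}$ has an exogenous state $Y_{i,t}=(G_{i,t},D_{i,t})$, consisting of generation and demand. Its net generation is $X_{i,t}=G_{i,t}-D_{i,t}$. It chooses a curtailment $v_{i,t}\in[0,G_{i,t}]$ and a discharge $b_{i,t}\in[-C_i^{\rm ch},C_i^{\rm dis}]$. The storage level $B_{i,t+1}=B_{i,t}-b_{i,t}$ must remain in $[B_i^{\min},B_i^{\max}]$. Levels are continuous except in Corollary 1.

Fix an efficiency $\nu\in(0,1)$. A discharge $b$ delivers $\psi(b)=\min\{\nu b,b/\nu\}$, so delivering $u$ requires the discharge $\chi(u)=\max\{u/\nu,\nu u\}$. The exchange power is

$$
H_t=\sum_i\big(X_{i,t}+\psi(b_{i,t})-v_{i,t}\big).
$$

Define the forecast error $\xi_{i,t}=X_{i,t}-\mathbb E[X_{i,t}\mid Y_{i,t-1}]$ and its variance $\sigma_i^2=\mathbb E\xi_{i,t}^2$.

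**Assumption 1.** The processes $(Y_{i,t})_{t\in\mathbb Z}$ are independent stationary finite Markov chains, with kernels $P_i$ and stationary laws $\pi_i$. There is a constant $K\ge1$ such that, for all $i$:

- (a) $G_{i,t},D_{i,t}\in[0,K]$, and $B_i^{\max}-B_i^{\min}$, $C_i^{\rm ch}$ and $C_i^{\rm dis}$ lie in $[1/K,K]$;
- (b) $\max_y\|P_i^t(y,\cdot)-\pi_i\|_{\rm TV}\le K\exp(-t/K)$ for all $t\ge0$;
- (c) $\sigma_i\ge1/K$.

The chains may all be different. Let $m_{i,t}=\mathbb E[X_{i,t}\mid Y_{i,t-1}]-\mathbb EX_{i,t}$ be the centered forecast, and put

$$
\eta_0=\sum_i\mathbb EX_{i,t},\quad M_t=\sum_im_{i,t},\quad \Xi_t=\sum_i\xi_{i,t},\quad z_{i,t}=\frac{\xi_{i,t}}{\sigma_i},\quad\bar\sigma=\frac1N\sum_i\sigma_i.
$$

Thus $\sum_iX_{i,t}=\eta_0+M_t+\Xi_t$. We write $Y_t=(Y_{i,t})_i$ and omit $t$ in stationary expectations.

### 3.2 Mean-variance team stochastic game on a graph

The microgrids are the vertices of a fixed undirected graph. The set $W_i$ consists of $i$ and its neighbors, and $|W_i|\le k\le N$. At each step, the microgrids observe their own states, simultaneously send messages to their neighbors, and then act. Messages and actions may depend on everything observed so far and on a common random seed independent of the chains.

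Let $\mathcal F_{t-1}$ be generated by the seed and all exogenous states before time $t$. The action of microgrid $i$ is then measurable with respect to

$$
\mathcal F_t^i=\mathcal F_{t-1}\vee\sigma(Y_{j,t}:j\in W_i). \tag{3}
$$

Our lower bounds use no other property of the communication. They therefore allow all data to be shared after one step. They also allow $h$ message rounds per step if $W_i$ denotes the $h$-hop neighborhood.

For a fixed weight $\beta>0$, the performance and the loss of a policy are

$$
J=\sup_{y\in\mathbb R}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[H_t-\beta(H_t-y)^2\big],\qquad L=\frac{\eta_0-J}N.
$$

When the long-run mean $\eta$ and variance $\zeta$ of $H_t$ exist, $J$ is the usual objective $\eta-\beta\zeta$. Since $\psi(b)\le b$ and storage is bounded, $L\ge0$. We define $L^*(N,k)$ as the infimum of $L$ over graphs and policies.

Logarithms are natural, $a^\pm=\max\{\pm a,0\}$, and limits are taken as $k\to\infty$. Implied constants may depend on $K,\nu,\beta$ and on the fixed parameters $d,c,\varepsilon$ below. The constant in $O(\varepsilon)$ does not depend on $\varepsilon$. The notation $\tilde O$ hides powers of $\log k$.

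## 4 Performance limits of distributed energy management

We first bound the loss using a random electricity price, and then choose the price by solving (2).

### 4.1 Prices and extremal polynomials

An ESS that values stored energy at $\lambda$ cannot profit from a price in $[\lambda\nu,\lambda/\nu]$. We therefore seek a price that reacts strongly to the total forecast error, but whose estimate from any one neighborhood stays in this band.

**Lemma 1 (Price bound).** *Let $\Pi_t$ be a fixed function of $(Y_{t-1},Y_t)$ with $\mathbb E[\Pi_t\mid\mathcal F_{t-1}]=1$, and put $\Pi_t^i=\mathbb E[\Pi_t\mid\mathcal F_t^i]$. For every $\lambda>0$ and every policy,*

$$
NL\ge-\mathbb E[\Pi\,\Xi]-\frac{\operatorname{Var}\Pi}{4\beta}-K\Big(1+\frac1\nu+\lambda\Big)\sum_i\mathbb E\Big[(1+|\Pi^i|)\mathbf 1\{\Pi^i\notin[\lambda\nu,\lambda/\nu]\}\Big].
$$

The proof is in Appendix A.1. The next lemma, proved in Appendix A.2, gives the dual of (2). Its nodes will specify when an ESS responds, and its weights how strongly.

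**Lemma 2 (Extremal constants).** *(a) There are finitely many distinct nodes $x_r\in[-1,1]$ and real weights $a_r$ such that*

$$
\sum_ra_rx_r=-1,\qquad\sum_ra_rx_r^l=0\quad(2\le l\le d),
$$

$$
\sum_r\chi(a_r)=0,\qquad(\nu^{-2}-1)\sum_ra_r^+=\Lambda_d.
$$

*(b) We have $\Lambda_1=\frac{1-\nu^2}{1+\nu^2}$ and $\Lambda_2=\frac{1-\nu}\nu$. For odd $d$, we have $\Lambda_d\ge d\Lambda_1$, with equality if $d\Lambda_1\le1$.*

### 4.2 A lower bound for all networks

**Theorem 1.** *Under Assumption 1, fix $d\ge1$ and $c>0$, and suppose that $(N/k)^{d-1}\le k^{1/2-c}$. Then, uniformly over graphs and policies,*

$$
L\ge(\Lambda_d-o(1))\frac{\bar\sigma}{\sqrt{k\log k}}.
$$

The proof, in Appendix A.3, uses a price that is a polynomial of degree $d$ in the forecast errors. Up to logarithms, its variance is $(N/k)^d$, while the total loss being certified is $N/\sqrt k$. Degree $d$ becomes usable when the first quantity is smaller than the second. This comparison produces the steps in (1).

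## 5 An asymptotically optimal distributed policy

We first construct signals that cancel the forecast errors. We then deliver them with finite, lossy storage and establish global optimality.

### 5.1 Response function and network

Suppose that $(N/k)^d\ge k^{1/2+c}$, where we may take $0<c\le1/4$. If $N>3k^{7/4}$, split the system into separately operated blocks of sizes between $k^{7/4}$ and $3k^{7/4}$. Each block satisfies the same hypothesis, so we describe the case $N\le3k^{7/4}$. Fix $\varepsilon\in(0,1/8)$ and set

$$
\theta=\sqrt{(1-4\varepsilon)\log k},\quad n=\Big\lfloor\frac N{\log k}\Big\rfloor,\quad k_0=k-\frac k{\sqrt{\log k}},\quad\tau=\lceil k^{(1+\varepsilon)/2}\rceil,
$$

$$
p_i=\frac{k_0\sigma_i}{N\bar\sigma},\qquad s^2=\sum_ip_i(1-p_i),\qquad A=\frac{sN\bar\sigma}{nk_0}.
$$

Take the nodes and weights of Lemma 2. Add nodes of weight zero so that the nodes include $0$ and at least $d$ nonzero points. Then increase the weight at $0$ by $\varepsilon$, and continue to call the weights $a_r$. Let $\kappa$ be a fixed smooth probability density supported in $[-1,1]$, and let $\phi$ be the standard normal density. Define

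$$
w(x)=\frac1\theta\sum_r\alpha_r\,\kappa(x-\theta x_r),\qquad f(x)=A\frac{w(x)}{\phi(x)}. \tag{4}
$$

The weights $\alpha_r=a_r+O(1/\theta)$ are chosen so that

$$
\int w\,\mathrm{He}_1=-1,\qquad\int w\,\mathrm{He}_l=0\quad(2\le l\le d), \tag{5}
$$

where $\mathrm{He}_l$ is the monic Hermite polynomial for $\phi$. This is possible for large $k$. Indeed, $\theta^{-l}\int\kappa(x-\theta x_r)\mathrm{He}_l(x)\,dx=x_r^l+O(1/\theta)$, and the matrix $(x_r^l)_{1\le l\le d}$ on $d$ distinct nonzero nodes is invertible.

Draw sets $\mathcal V_1,\dots,\mathcal V_n$ once, putting $i$ in $\mathcal V_j$ independently with probability $p_i$. Define the signals

$$
u_{j,t}=f(Z_{j,t}),\qquad Z_{j,t}=\frac1s\sum_{i\in\mathcal V_j}z_{i,t},\qquad 1\le j\le n. \tag{6}
$$

**Lemma 3 (Cancellation).** *There is $c'>0$ such that, with probability $1-o(1)$, the drawn sets have the following properties.*

- *(a) Each set has at most $k_0+\sqrt k\log k$ members, and each microgrid belongs to $O(k/\log k)$ sets.*
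- *(b) $|u_j|\le k^{-\varepsilon}$, $\ \mathbb Eu_j^2\le k^{-1/2-\varepsilon}$ and $\mathbb E\chi(u_j)\ge1/\tau$ for every $j$.*
- *(c) $(\nu^{-2}-1)\sum_j\mathbb Eu_j^+\le(\Lambda_d+O(\varepsilon))N\bar\sigma/\sqrt{k\log k}$.*
- *(d) $\operatorname{Var}(\Xi+\sum_ju_j)\le Nk^{-1/2-c'}$ and $\operatorname{Var}(\sum_j\chi(u_j))=\tilde O(N)$.*

The proof is in Appendix A.4.

The forecast $M_t$ is determined one step early, so it can be relayed. Arrange the microgrids in $\lfloor\sqrt N\rfloor$ rows whose lengths differ by at most one. Link microgrids in the same row, and link those whose positions in their rows agree modulo $\lfloor\sqrt N\rfloor$. This adds $O(\sqrt N)$ links per microgrid. Each row learns its sum of the $m_{i,t}$ at time $t-1$, and everyone learns $M_t$ at time $t$. We cancel it with $n$ further signals,

$$
u_{j,t}=\frac2{\nu\tau}-\operatorname{clip}(M_t/n),\qquad n<j\le2n, \tag{7}
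$$

where clip is the projection onto $[-k^{-1/4},k^{-1/4}]$.

### 5.2 Storage scheduling

Each signal is assigned to its own pair of microgrids. One member serves at even times and the other at odd times. Writing $g_t=\chi(u_{j,t})$, a member has the target discharge

$$
\tilde b_t=\begin{cases}g_t,&\text{when it serves},\\[2pt]-\dfrac1\tau\displaystyle\sum_{l=0}^{\tau-1}g_{t-1-2l},&\text{otherwise}.\end{cases} \tag{8}
$$

Thus every withdrawal is repaid in $\tau$ equal installments. Values of $g_t$ before the start are replaced by their mean. The ESS is first brought to the middle of its range. A virtual level starts there and follows $\tilde B_{t+1}=\tilde B_t-\tilde b_t$. The actual level is the projection of $\tilde B_t$ onto the permitted range.

**Lemma 4 (Delivery).** *Let $N\le k^2$, and let $k$ be large. Suppose that each signal is a fixed function of $(Y_{t-1},Y_t)$, is known to its pair, and satisfies the bounds in Lemma 3(b). Then the schedule is feasible. After finitely many steps, its total output $\sum_ju_{j,t}-R_t$ is jointly stationary with the chains, and*

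$$
\mathbb E\Big[\sum_ju_j-R\Big]=-(\nu^{-2}-1)\sum_j\mathbb Eu_j^++o(1),
$$

$$
\operatorname{Var}R\le O(1/\tau)\operatorname{Var}\Big(\sum_j\chi(u_j)\Big)+o(1).
$$

The proof is in Appendix A.5. Algorithm 1 collects the construction.

> **Algorithm 1. Rare-response energy management (one block)**
>
> 1. **Input:** neighborhood size $k$, degree $d$, accuracy $\varepsilon$.
> 2. **Initialization:** choose $2n$ disjoint pairs of microgrids and sets $\mathcal V_j$ as in Lemma 3. Link both members of pair $j\le n$ to $\mathcal V_j$, and add the relay links.
> 3. **For** $t=0,1,\dots$ **do**
>    - Microgrid $i$ sends its neighbors $z_{i,t}$, $m_{i,t+1}$ and its row sum of the forecasts for time $t$.
>    - Each pair computes its signal from (6) or (7) and schedules its ESSs by (8).
>    - All other ESSs stay idle, and no power is curtailed.

### 5.3 Global optimality

**Theorem 2.** *Under Assumption 1, fix $d\ge1$, $c>0$ and $\varepsilon\in(0,1/8)$, and suppose that $(N/k)^d\ge k^{1/2+c}$. There is $c''>0$ such that, for large $k$, Algorithm 1 is feasible, has $|W_i|\le k$, and satisfies*

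$$
\frac{\eta_0-\eta}N\le\frac{(\Lambda_d+O(\varepsilon))\,\bar\sigma}{\sqrt{k\log k}},\qquad\frac\zeta N\le k^{-1/2-c''}.
$$

*Consequently, (1) holds.*

The proof is in Appendix A.6. Each microgrid performs $O(k)$ arithmetic operations and at most one evaluation of $f$ per step, however large the system is.

## 6 Examples and extensions

We now evaluate the constants, compare network topologies, and pass to general dynamics.

### 6.1 Numerical values and discrete storage

Table 1 evaluates Lemma 2(b) at the efficiency $\nu=0.95$ used by Hu and Xia (2025a).

**Table 1.** Selected constants in (1).

| Limit of $\log N/\log k$ | $d$ | $\Lambda_d$ |
|---|---|---|
| above $3/2$ | 1 | 0.0512 |
| between $5/4$ and $3/2$ | 2 | 0.0526 |
| between $7/6$ and $5/4$ | 3 | 0.1537 |
| between $11/10$ and $9/8$ | 5 | 0.2562 |

For $d=1$, a serving ESS charges when $Z_j$ is near $\theta$ and discharges when it is near $-\theta$. For $d=3$, it charges near $\theta/2$ but *discharges* near $\theta$, where its neighborhood has an extreme surplus. In this regime the neighborhoods overlap so much that their nonlinear responses would add up to a large fluctuation. The reversed response cancels that fluctuation.

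Hu and Xia (2025a) use discrete storage levels. This restriction does not change the rate.

**Corollary 1.** *Restrict the levels to $B_i^{\min}+q\mathbb Z$, where the fixed mesh $q$ divides each storage range and is at most each power limit. In the regime of (1),*

$$
\Lambda_d-o(1)\le\frac{\sqrt{k\log k}}{\bar\sigma}L^*(N,k)\le\Big(1+\frac{\beta q}{\nu^2(1-\nu)}\Big)\Lambda_d+o(1).
$$

The proof is in Appendix A.7.

### 6.2 Clustered and lattice networks

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Suppose that the microgrids can be partitioned into regions of size at most $Kk$, with each $W_i$ meeting at most $K$ regions. Then every policy has $L=\Omega(k^{-1/2})$.*

*(b) On the complete graph, the least loss is $\Theta(N^{-1/2})$.*

The proof is in Appendix A.8. Part (a) covers clusters with their own controllers, even if all clusters share their data after one step. It also covers a planar lattice with $h$ message rounds per step, by taking square regions of side $h$ and enlarging $K$ if necessary. The loss there is $\Omega(1/h)$. Thus the variance objective rules out exponential decay of the loss in $h$, although the microgrids have independent dynamics.

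### 6.3 General games with independent dynamics

Let agent $i$ now control a finite MDP with kernel $P_i$ and output $r_i(s,a)\in[-K,K]$. Transitions are independent given the states and actions. Each agent may also discard an amount $v_i\in[0,1/K]$ without affecting its transitions. The common reward is $H=\sum_i(r_i-v_i)$.

**Assumption 2.** For each $i$, there are a number $\eta_i$, a function $V_i$ and a deterministic policy $\mu_i$ with the following properties.

- (a) The gap $\Delta_i(s,a)=\eta_i+V_i(s)-r_i(s,a)-\sum_{s'}P_i(s'|s,a)V_i(s')$ is zero for $a=\mu_i(s)$ and at least $1/K$ otherwise.
- (b) The chain under $\mu_i$ satisfies Assumption 1(b).
- (c) For all $(s,a)$, the variance of $r_i(s',\mu_i(s'))$ under $s'\sim P_i(\cdot|s,a)$ is at least $1/K^2$.

**Theorem 4.** *Under Assumption 2, define the loss using $\eta_0=\sum_i\eta_i$. If $N\ge k^{3/2+c}$ for a fixed $c>0$, then $L^*(N,k)=\Theta(1/\sqrt{k\log k})$. This order is attained with every agent following $\mu_i$ and using communication only to choose $v_i$.*

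The proof is in Appendix A.9. Since $\mu_i$ maximizes the mean output of agent $i$, the optimal order requires solving only $N$ separate risk-neutral MDPs.

## 7 Conclusion and discussion

We have determined the asymptotically optimal mean-variance performance of a distributed MMS, including its constant. One extremal polynomial problem gives both the lower bound and the policy. The solution shows that the overlap of neighborhoods matters in addition to their size.

The results have several limits. They assume independent microgrids with known local models. They are asymptotic, and a gain of $\sqrt{\log k}$ need not favor Algorithm 1 in small systems. At the step $\gamma=1/(2d)$, our bounds place the constant between $\Lambda_d$ and $\Lambda_{d+1}$. The regime $N=k^{1+o(1)}$ and the exact constant for a fixed storage mesh remain open.

## References

Anand, E., Karmarkar, I., & Qu, G. (2025). Mean-field sampling for cooperative multi-agent reinforcement learning. *NeurIPS*. arXiv:2412.00661.

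Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika*, 63.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brown, D. B., Smith, J. E., & Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58.

Cai, T. T., & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Cruise, J., Flatley, L., Gibbens, R., & Zachary, S. (2019). Control of energy storage with market impact: Lagrangian approach and horizons. *Operations Research*, 67.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Transactions of the AMS*, 54.

Filar, J. A., Kallenberg, L. C. M., & Lee, H.-M. (1989). Variance-penalized Markov decision processes. *Mathematics of Operations Research*, 14.

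Hu, J., & Xia, L. (2025a). Independent policy gradient-based reinforcement learning for economic and reliable energy management of multi-microgrid systems. arXiv:2511.20977.

Hu, J., & Xia, L. (2025b). Mean-variance team stochastic games: Policy optimization and multi-agent reinforcement learning. arXiv:2503.22779.

Jackson, J., & Lacker, D. (2023). Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901.

Kanoria, Y., Montanari, A., Tse, D., & Zhang, B. (2011). Distributed storage for intermittent energy sources: Control design and performance limits. arXiv:1110.4441.

Lin, W., & Bitar, E. (2016). Decentralized stochastic control of distributed energy resources. arXiv:1611.00093.

Qu, G., Lin, Y., Wierman, A., & Li, N. (2020). Scalable multi-agent reinforcement learning for networked systems with average reward. *NeurIPS*.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16.

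Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28.

Wu, Y., & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Xia, L., & Ma, S. (2023). Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.

Yang, Z., Xia, L., & Guan, X. (2020). Fluctuation reduction of wind power and sizing of battery energy storage systems in microgrids. *IEEE Transactions on Automation Science and Engineering*, 17.

Zhang, X., Hong, Y., & Wang, W. (2025). Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.

Zhang, Y., Murthy, Y., Shi, L., & Wierman, A. (2026). Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072.

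# Appendix

## A Proofs

We call a quantity *negligible* if it is $O(k^{-a})$ for every fixed $a$. We use the Hoeffding, Bernstein and Efron–Stein inequalities (Boucheron et al., 2013). For a smooth function $h$ of independent variables in a fixed bounded interval, the last of these gives

$$
\operatorname{Var}h(z)\le O(1)\sum_i\mathbb E\sup_{z_i}|\partial_ih(z)|^2, \tag{9}
$$

where the supremum is over that interval.

### A.1 Proof of Lemma 1

For every $y$, completing a square gives

$$
H-\beta(H-y)^2\le\Pi H-(\Pi-1)y+\frac{(\Pi-1)^2}{4\beta}. \tag{10}
$$

The middle term on the right has mean zero. Since $M_t$ is centered and $\mathcal F_{t-1}$-measurable, (3) yields

$$
\mathbb E[\Pi_tH_t]=\eta_0+\mathbb E[\Pi\,\Xi]+\sum_i\mathbb E\big[\Pi_t^i(\psi(b_{i,t})-v_{i,t})\big].
$$

If $\Pi^i\in[\lambda\nu,\lambda/\nu]$, then $\Pi^i(\psi(b)-v)\le\lambda b$ for either sign of $b$. Otherwise, the left side exceeds $\lambda b$ by at most $K(1+1/\nu+\lambda)(1+|\Pi^i|)$. The law of $\Pi_t^i$ does not depend on $t$, and $|\sum_{t<T}b_{i,t}|\le K$. Averaging over time and taking the supremum over $y$ proves the lemma. ∎

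### A.2 Proof of Lemma 2

(a) Give the polynomials of degree at most $d$ the supremum norm on $[-1,1]$, and put $\mathcal L(Q)=-Q'(0)-\Lambda_dQ(0)$. By (2) and the symmetry $x\mapsto-x$, the maximum of $\mathcal L$ over admissible polynomials is zero. These polynomials form the ball with center $(1+\nu^2)/2$ and radius $(1-\nu^2)/2$. Hence

$$
\|\mathcal L\|=\Lambda_d\frac{1+\nu^2}{1-\nu^2}.
$$

The dual unit ball is the convex hull of the signed point evaluations. Thus $\mathcal L(Q)=\sum_ra_rQ(x_r)$ for finitely many nodes, with $\sum_r|a_r|=\|\mathcal L\|$. Testing monomials gives the moment conditions and $\sum_ra_r=-\Lambda_d$. It follows that

$$
\sum_ra_r^+=\frac{\nu^2\Lambda_d}{1-\nu^2},\qquad\sum_ra_r^-=\frac{\Lambda_d}{1-\nu^2},
$$

which gives the other two identities.

(b) For $d=1$, the ratio $a=|Q'(0)|/Q(0)$ is attainable exactly when $(1-a)/(1+a)\ge\nu^2$. This gives $\Lambda_1$.

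For $d=2$, testing $1,x,x^2$ verifies the identity

$$
-Q'(0)-\frac{1-\nu}\nu Q(0)=\frac{\nu^2Q(-1)-Q(\nu)}{\nu(1+\nu)}.
$$

The right side is nonpositive for admissible $Q$. It vanishes for the admissible polynomial $\nu^2+(1-\nu^2)(x-\nu)^2/(1+\nu)^2$.

For odd $d$, let $T_d$ be the Chebyshev polynomial, with its sign chosen so that $T_d'(0)=-d$. The admissible polynomial $Q^*=\frac{1+\nu^2}2(1+\Lambda_1T_d)$ shows that $\Lambda_d\ge d\Lambda_1$.

For equality, take the nodes $x_r=\cos(r\pi/d)$, $0\le r\le d$, with Lagrange basis $\ell_r$. The polynomial $\omega(x)=\prod_r(x-x_r)$ is even, so

$$
\ell_r'(0)=\frac{\ell_r(0)}{x_r}=-\frac{\omega(0)}{x_r^2\,\omega'(x_r)}.
$$

These numbers alternate in sign, as do the values $T_d(x_r)=\pm1$. Since $-\sum_r\ell_r'(0)T_d(x_r)=d>0$, the sign of $-\ell_r'(0)$ is $T_d(x_r)$. The functional $-Q'(0)-d\Lambda_1Q(0)$ has weights $-\ell_r'(0)(1+d\Lambda_1x_r)$ at the nodes. If $d\Lambda_1\le1$, each weight is zero or has sign $T_d(x_r)$. The functional is then maximized by $Q^*$, where it vanishes. Hence $\Lambda_d\le d\Lambda_1$. ∎

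### A.3 Proof of Theorem 1

Take a maximizer $Q$ in (2) with $Q'(0)<0$, and put $\lambda=\nu/Q(0)$. The polynomial $Q/Q(0)$ maps $[-1,1]$ into $[\lambda\nu,\lambda/\nu]$. Its value $1$ at the origin is interior to this band, because its derivative there is nonzero. For fixed $\varepsilon\in(0,1)$, the polynomial

$$
q(x)=\varepsilon+(1-\varepsilon)\frac{Q(x)}{Q(0)}=\sum_{l=0}^dq_lx^l
$$

therefore maps $[-1,1]$ into the interior of the band. It has $q_0=1$ and $q_1=-(1-\varepsilon)\Lambda_d$.

Let $e_l$ be the elementary symmetric polynomial of degree $l$, and define

$$
R=\sqrt{(1+\varepsilon)k\log k},\qquad\Pi=\sum_{l=0}^d\frac{q_l\,l!}{R^l}\,e_l(z_1,\dots,z_N).
$$

Given $\mathcal F_{t-1}$, the $z_j$ are independent and centered. Hence $\mathbb E[\Pi\mid\mathcal F_{t-1}]=1$, and $\Pi^i$ is the same expression in the variables $(z_j)_{j\in W_i}$ alone. Unconditionally, the $z_j$ are independent, centered and of variance one, so their multilinear monomials are orthonormal. Therefore

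$$
-\mathbb E[\Pi\,\Xi]=\frac{(1-\varepsilon)\Lambda_dN\bar\sigma}R,\qquad\operatorname{Var}\Pi=O\big((N/k)^d\big)=O(Nk^{-1/2-c}).
$$

Put $S_i=\sum_{j\in W_i}z_j$. Since $|z_j|\le2K^2$, we have $\sum_{j\in W_i}(z_j/R)^l=O(1/\log k)$ for each $l\ge2$. Newton's identities then give

$$
\Pi^i=q(S_i/R)+O\Big(\frac{1+|S_i/R|^d}{\log k}\Big). \tag{11}
$$

For large $k$, the local price thus lies in the band whenever $|S_i|\le R$. By Bernstein's inequality,

$$
\mathbb P(|S_i|>R)\le2\exp\Big(-\frac{R^2}{2k+O(R)}\Big)=k^{-(1+\varepsilon)/2+o(1)}.
$$

By (11) and Hoeffding's inequality, every fixed moment of $\Pi^i$ is bounded. Hölder's inequality now bounds each expectation in the last term of Lemma 1 by $O(k^{-1/2-\varepsilon/4})$. Consequently,

$$
L\ge\frac{(1-\varepsilon)\Lambda_d\bar\sigma}{\sqrt{(1+\varepsilon)k\log k}}-O\big(k^{-1/2-c}+k^{-1/2-\varepsilon/4}\big).
$$

Let $k\to\infty$ and then $\varepsilon\to0$. ∎

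### A.4 Proof of Lemma 3

We use Cramér's theorem for nonidentical summands (Feller, 1943) in the following form. Let $S$ have variance one and be a sum of independent centered variables bounded by $O(k^{-1/2})$. Then, uniformly for $0\le x\le O(\sqrt{\log k})$,

$$
\mathbb P(S>x)=\bar\Phi(x)\Big(1+O\Big(\frac{1+x^3}{\sqrt k}\Big)\Big), \tag{12}
$$

where $\bar\Phi$ is the standard normal tail. The same holds for $-S$. We first derive an auxiliary lemma.

**Lemma 5 (Gaussian comparison).** *Let $Z$ be a sum of independent variables bounded by $O(k^{-1/2})$, with mean $y$ and variance $1+\delta$. Suppose that $|y|\le1/\log k$ and $|\delta|\le1/\log^2k$. If $F$ is smooth, supported in $[-\theta-1,\theta+1]$, and satisfies $\sup\phi|F'|=\tilde O(1)$, then*

$$
\mathbb EF(Z)=\int F(x)\phi(x-y)\,dx+\tilde O(k^{-1/2}+|\delta|).
$$

*Proof.* For $0\le x\le\theta+1$, both $x-y$ and $(x-y)/\sqrt{1+\delta}$ are within $O(1/\log k)$ of $x$. In this neighborhood, $\phi$ and $\bar\Phi$ are $O(\phi(x))$. Apply (12) to the standardized sum, using its lower tail if $x<y$. This gives

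$$
\mathbb P(Z>x)=\bar\Phi(x-y)+\phi(x)\,\tilde O(k^{-1/2}+|\delta|).
$$

The corresponding estimate holds for $\mathbb P(Z<x)$ when $-\theta-1\le x\le0$. Insert both into

$$
\mathbb EF(Z)=F(0)+\int_0^\infty F'(x)\mathbb P(Z>x)\,dx-\int_{-\infty}^0F'(x)\mathbb P(Z<x)\,dx,
$$

and compare with the same identity for a normal variable of mean $y$ and variance one. ∎

We now prove Lemma 3. Put $\rho=k/N$, so that $\rho^d\le k^{-1/2-c}$. The definitions give

$$
p_i=O(\rho),\quad s^2=k_0(1+O(\rho)),\quad A=\Theta\Big(\frac{\log k}{\sqrt k}\Big),\quad nA\sim\frac{N\bar\sigma}{\sqrt k},\quad\frac{nAp_i}s=\sigma_i.
$$

For large $k$, the bumps in (4) have disjoint supports. Each $\tilde w\in\{w,w^+,|w|,\chi(w)\}$ therefore has the same form as $w$, with bounded weights, and is smooth. For $F=\tilde w/\phi$ and $l=0,1,2$, differentiation gives

$$
\sup\phi|F^{(l)}|=\tilde O(1),\qquad\sup|F^{(l)}|\le k^{1/2-2\varepsilon+o(1)}. \tag{13}
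$$

*Parts (a)–(c).* The expected size of a set is $k_0$, and the expected number of sets containing $i$ is $np_i=O(k/\log k)$. Bernstein's inequality and a union bound give (a), together with $\big||\mathcal V_j|-k_0\big|\le\sqrt k\log k$, outside an event of negligible probability.

Fix such sets. Then $Z_j$ is centered and has variance $1+\tilde O(\rho+k^{-1/2})$. Lemma 5 gives

$$
\mathbb EF(Z_j)=\int\tilde w+\tilde O(\rho+k^{-1/2}). \tag{14}
$$

By (13) and (14), $|u_j|\le k^{-2\varepsilon+o(1)}$ and $\mathbb E|u_j|=O(A/\theta)$. These imply the first two bounds in (b). Lemma 2 and the extra weight at $0$ give

$$
\theta\int\chi(w)\ge\nu\varepsilon-o(1),\qquad\theta(\nu^{-2}-1)\int w^+\le\Lambda_d+\varepsilon\nu^{-2}+o(1).
$$

With (14), the first inequality yields $\mathbb E\chi(u_j)\ge A\nu\varepsilon/(2\theta)\ge1/\tau$, and the second yields (c).

*Part (d).* Let both the sets and $z$ be random. For $\tilde w=w$ or $\chi(w)$, put $U=A\sum_jF(Z_j)$, which equals $\sum_ju_j$ or $\sum_j\chi(u_j)$, respectively. Let $\bar U(z)$ be its average over the sets. Given $z$, the summands are independent and identically distributed. Hence

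$$
\mathbb E(U-\bar U)^2\le nA^2\sup|F|\cdot\mathbb E|F(Z_1)|\le Nk^{-1/2-\varepsilon}, \tag{15}
$$

by (13) and (14). The exceptional sets contribute only a negligible amount here.

The function $\bar U$ is smooth on $\mathbb R^N$. Since $nAp_i/s=\sigma_i$,

$$
\partial_i\bar U(z)=\sigma_i\,\mathbb E\big[F'(Z_1)\mid z,\ i\in\mathcal V_1\big].
$$

Under this conditioning, $Z_1$ is a sum of independent variables of size $O(k^{-1/2})$. Its mean and variance are

$$
y_i=\frac1s\Big(z_i+\sum_{j\ne i}p_jz_j\Big),\qquad1+\delta_i=\frac1{s^2}\sum_{j\ne i}p_j(1-p_j)z_j^2.
$$

We have $\sum_j(p_j/s)^2=O(\rho)$, $\sum_j(p_j/s^2)^2=O(1/N)$ and $\rho\ge1/k$. Hoeffding's inequality therefore gives $y_i=\tilde O(\sqrt\rho)$ and $\delta_i=\tilde O(k^{-1/2})$ for all $|z_i|\le2K^2$, outside an event of negligible probability that depends only on the other coordinates. Applying Lemma 5 to $F'$, we obtain

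$$
\partial_i\bar U=\sigma_i\Psi'(y_i)+\tilde O(k^{-1/2}),\qquad\Psi(y)=\int\tilde w(x)\exp(xy-y^2/2)\,dx.
$$

Every fixed derivative of $\Psi$ is $\tilde O(1)$ for $|y|\le1/\log k$, and $\Psi^{(l)}(0)=\int\tilde w\,\mathrm{He}_l$. On the exceptional event, (13) still gives $|\partial_i\bar U|\le k$. Thus (9) yields $\operatorname{Var}\bar U=\tilde O(N)$.

For $\tilde w=w$, condition (5) and Taylor's theorem give $\Psi'(y)=-1+\tilde O(|y|^d)$. Since $\partial_i\Xi=\sigma_i$, (9) now yields

$$
\operatorname{Var}(\Xi+\bar U)=\tilde O\big(N(\rho^d+1/k)\big)=\tilde O(Nk^{-1/2-c}).
$$

Finally,

$$
\mathbb E\operatorname{Var}(\Xi+U\mid\text{sets})\le\operatorname{Var}(\Xi+U)=\operatorname{Var}(\Xi+\bar U)+\mathbb E(U-\bar U)^2,
$$

and the same holds without $\Xi$. Combining this with (15) and Markov's inequality, with a factor $\log k$, proves (d) for $c'=\min\{c,\varepsilon\}/2$. ∎

### A.5 Proof of Lemma 4

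Projection is 1-Lipschitz, so $|b_t|\le|\tilde b_t|\le k^{-\varepsilon}/\nu$. The schedule is therefore feasible for large $k$.

Fix a pair, and put $\bar g=\mathbb Eg_t$. We claim that, for deterministic $c_l\in[0,1]$,

$$
\Big|\sum_{l<\tau}c_l(g_{t-2l}-\bar g)\Big|\le k^{-\varepsilon/8} \tag{16}
$$

outside an event of negligible probability. Split the indices into residue classes modulo $h=\lceil\log^2k\rceil$. By Assumption 1(b), the joint law of the terms in one class is within total variation distance $\tau NK\exp(-(2h-1)/K)$ of the product of their marginals. This distance is negligible. Independent copies of the terms are bounded by $O(k^{-\varepsilon})$ and have total variance $O(\tau k^{-1/2-\varepsilon})=O(k^{-\varepsilon/2})$. Bernstein's inequality at level $k^{-\varepsilon/8}/h$ and a union bound prove (16).

At a serving time $t$, the sum $\sum_{l<\tau}(1-l/\tau)g_{t-2l}$ increases by $\tilde b_{t+1}+\tilde b_{t+2}$ when $t$ increases by two. Hence

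$$
\tilde B_{t+1}=B^\circ-\sum_{l<\tau}(1-l/\tau)(g_{t-2l}-\bar g),
$$

where $B^\circ$ is the midpoint of the range, up to $O(k^{-\varepsilon})$. To make the two members exactly symmetric, we shift their starting levels by $O(k^{-\varepsilon})$ so that $B^\circ$ is the midpoint. We also take as the permitted range of each member the interval of length $1/K$ around its midpoint. After start-up, the output of the pair is then a fixed function of a finite window of past states. This proves stationarity.

Outside an event of negligible probability, (16) shows that both virtual levels are interior at times $t$ and $t+1$. It also gives $\sum_{l<\tau}g_{t-1-2l}\ge\tau\bar g-k^{-\varepsilon/8}>0$, so the member that is not serving is charging. The output of the pair is then exactly

$$
u_{j,t}-\frac1{\nu\tau}\sum_{l<\tau}g_{t-1-2l}.
$$

Writing $\Gamma_t=\sum_j\chi(u_{j,t})$, we conclude that

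$$
R_t=\frac1{\nu\tau}\sum_{l<\tau}\Gamma_{t-1-2l} \tag{17}
$$

up to an error with negligible second moment. The formula for the mean follows from $u-\chi(u)/\nu=-(\nu^{-2}-1)u^+$.

For the variance, the operator $P_i^t-\pi_i$ has norm at most $2K\exp(-t/K)$ on $L^\infty$ and at most $2$ on $L^1(\pi_i)$. By interpolation, its norm on $L^2(\pi_i)$ is at most $2\sqrt K\exp(-t/(2K))$. The same bound holds for the product chain on centered functions (cf. Witsenhausen, 1975). Indeed, that space is an orthogonal sum of invariant tensor products, each with at least one centered factor, and every $P_i^t$ is a contraction. By the Markov property,

$$
|\operatorname{Cov}(\Gamma_0,\Gamma_t)|\le2\sqrt K\exp\Big(-\frac{t-1}{2K}\Big)\operatorname{Var}\Gamma,\qquad t\ge1.
$$

Summing these covariances in (17) proves the variance bound. ∎

### A.6 Proof of Theorem 2

Means, variances and $\sum_i\sigma_i$ add over independent stationary blocks, so it suffices to treat one block. There are enough pairs because $4n\le N$. By Lemma 3(a),

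$$
|W_i|\le1+k_0+\sqrt k\log k+O(k/\log k)+O(k^{7/8})\le k.
$$

Consider a signal $u$ from (7). The forecast $M$ is a sum of $N$ independent bounded centered variables. By Hoeffding's inequality, clipping occurs with negligible probability. Therefore

$$
|u|\le2k^{-1/4},\qquad\mathbb Eu^2=O(\tau^{-2}+N/n^2)=\tilde O(1/k),\qquad\mathbb E\chi(u)\ge\nu\,\mathbb Eu\ge1/\tau,
$$

so $u$ satisfies the bounds in Lemma 3(b). Moreover,

$$
\operatorname{Var}(M+nu)=o(1),\qquad n\,\mathbb Eu^+=O(N/\tau+\sqrt N),\qquad\operatorname{Var}(n\chi(u))=O(N). \tag{18}
$$

The last bound holds because $n\chi(u)$ is a $(1/\nu)$-Lipschitz function of $M$.

Apply Lemma 4 to all $2n$ signals. Since $N/k\ge k^{1/(2d)}$, we have $N/\tau+\sqrt N=o(N/\sqrt{k\log k})$. Lemma 3(c) and (18) thus give the bound on $\eta_0-\eta$. For the variance, write

$$
H=\eta_0+\Big(\Xi+\sum_{j\le n}u_j\Big)+(M+nu)-R.
$$

By Lemma 3(d), (18) and Lemma 4, the three random terms have variances at most $Nk^{-1/2-c'}$, $o(1)$ and $\tilde O(N/\tau)$. This gives the bound on $\zeta$.

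In the regime of (1), we have $d\gamma>1/2$, and either $d=1$ or $(d-1)\gamma<1/2$. Theorem 1 and the bounds just proved therefore apply with the same $d$ and some $c>0$. Letting $k\to\infty$ and then $\varepsilon\to0$ proves (1). ∎

### A.7 Proof of Corollary 1

Restricting the actions preserves Theorem 1. For the upper bound, simulate Algorithm 1 and replace its levels $B_{i,t}$ by

$$
B_i^{\min}+q\Big\lfloor\frac{B_{i,t}-B_i^{\min}}q+U_i\Big\rfloor,
$$

where the $U_i$ are independent, uniform on $[0,1)$, and drawn once. These levels are feasible. For large $k$, the simulated discharge satisfies $|b|\le q$ after start-up. The rounded discharge is then $q\operatorname{sgn}b$ with probability $|b|/q$, and zero otherwise.

Given the chains, the rounded outputs are independent, with means $\psi(b_{i,t})$ and variances at most $q|b_{i,t}|/\nu^2$. Hence $\eta$ is unchanged. Since $b-\psi(b)\ge(1-\nu)|b|$, the time average of $\sum_i\mathbb E|b_{i,t}|$ is at most $(\eta_0-\eta)/(1-\nu)$. Thus $\zeta$ increases by at most $q(\eta_0-\eta)/(\nu^2(1-\nu))$, and Theorem 2 gives the result. ∎

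### A.8 Proof of Theorem 3

(a) Let region $r$ have $N_r$ members, and let $S_r$ be the sum of their forecast errors. By Hölder's inequality,

$$
\mathbb E|S_r|\ge\frac{(\mathbb ES_r^2)^{3/2}}{(\mathbb ES_r^4)^{1/2}}\ge c_0\sqrt{N_r},
$$

where $c_0>0$ depends only on $K$. For $0<\delta\le(1-\nu)/(2K)$, take

$$
\Pi=1-\delta\sum_r\sqrt{\frac{N_r}{Kk}}\Big(\operatorname{sgn}S_r-\mathbb E[\operatorname{sgn}S_r\mid\mathcal F_{t-1}]\Big).
$$

Regions that do not meet $W_i$ contribute nothing to $\Pi^i$. Hence $|\Pi^i-1|\le2K\delta$, and $\Pi^i\in[\nu,1/\nu]$. By independence of the regions, Lemma 1 with $\lambda=1$ gives

$$
L\ge\frac{c_0\delta}{\sqrt{Kk}}-\frac{\delta^2}{4\beta Kk}.
$$

A sufficiently small constant $\delta$ proves (a).

(b) The lower bound is (a) with $k=N$ and one region. For the upper bound, set $k=N$ and use only the $n$ signals (7), with $M_t+\Xi_t$ in place of $M_t$. This quantity is known to everyone and is again a sum of $N$ independent bounded centered variables. The derivation of (18) is unchanged. Lemma 4 gives $\eta_0-\eta=O(\sqrt N)$ and $\zeta=O(N/\tau)=o(\sqrt N)$. ∎

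### A.9 Proof of Theorem 4

*Lower bound.* Let $\mathcal F_{t-1}$ contain the seed and all earlier states and actions, and define $\mathcal F_t^i$ as in (3). Put $X_i=r_i(s_{i,t},\mu_i(s_{i,t}))$ and $\xi_i=X_i-\mathbb E[X_i\mid\mathcal F_{t-1}]$. Given $\mathcal F_{t-1}$, the $\xi_i$ are independent, centered and bounded by $2K$, with variances at least $1/K^2$. Set

$$
\delta=\frac1{2K^2},\qquad R=4K\sqrt{k\log k},\qquad\Pi=1-\frac\delta R\sum_i\xi_i.
$$

Then $\mathbb E[(\Pi-1)\sum_iX_i]\le-\delta N/(K^2R)$ and $\operatorname{Var}\Pi=O(N/k)$.

By Hoeffding's inequality, $|\Pi^i-1|\le\delta$ except with probability at most $2k^{-2}$, and $|\Pi^i-1|=O(\sqrt k)$ always. Assumption 2(a) gives $|r_i-X_i|\le2K^2\Delta_i$. Conditioning on $\mathcal F_t^i$, we obtain

$$
\mathbb E[(\Pi-1)(r_i-X_i-v_i)]\le\mathbb E[\Delta_i+v_i]+O(1/k).
$$

The terms $V_i$ telescope, so the time average of $\mathbb E[H+\sum_i(\Delta_i+v_i)]$ tends to $\eta_0$. Inequality (10) now gives $L\ge\delta/(K^2R)-O(1/k)$.

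*Upper bound.* Let every agent follow $\mu_i$. The states are then independent Markov chains with bounded outputs, and they satisfy Assumption 1(b) and (c). Long-run averages may be computed in stationarity. Split the agents into blocks as in Section 5.1.

Use (4)–(6) with $d=1$ and the single node $x=1$ of weight $-1$, without the extra weight at $0$. Then $u_j\le0$. The following conclusions of Appendix A.4 used only (5) and the boundedness of the weights, so they still hold: Lemma 3(a), the first bound in Lemma 3(d), $|u_j|\le k^{-\varepsilon}$, and $\mathbb E|u_j|=O(A/\theta)$.

For each $j\le n$, let a separate agent discard $-u_j$. Let $n$ further agents each discard $(M_t+\sqrt N\log k)/n$, clipped to $[0,1/K]$. Clipping has negligible probability, and the neighborhood sizes are bounded as in Appendix A.6. In each block,

$$
\eta_0-\eta=O\big(nA/\theta+\sqrt N\log k\big)=O\Big(\frac N{\sqrt{k\log k}}\Big),\qquad\zeta=O(Nk^{-1/2-c'}).
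$$

Summing over the blocks completes the proof. ∎
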